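\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myas}{Assumption}
\newtheorem{mypro}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mythm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\Sop}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Hor}{\mathbb T}

\begin{document}
\begin{frontmatter}

\title{Optimal and Event-triggered Control of SIRS Epidemic Models with Arbitrary Immunity Duration under a Binding Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to keep the fraction of infected subjects below a capacity in an SIRS model. The duration of immunity has an arbitrary distribution, transmission may be seasonal, and the capacity may be lowered at prescribed deadlines. Our main assumption is that the capacity is binding: running at capacity never produces herd immunity. Under this assumption we prove that, if the constraint can be met, the safe infection curves have a pointwise greatest element, and that this curve minimizes a linear intervention cost over all horizons at once. A monotone iteration on scalar functions of time characterizes feasibility exactly and converges to this curve, whatever the number of immune compartments. If $\varepsilon$ is small and the capacity reduced by the factor $e^{-\varepsilon}$ can be met, an event-triggered controller with two levels of measures is safe, and it costs no more than any continuous-valued input that meets the reduced capacity. We also give a necessary and sufficient condition for the reach-and-stay specification of Ding, Hashimoto and Takai, apart from borderline parameter values. That result is for time-invariant models in which past prevalence was within the capacity and the capacity implies the safety bound on susceptible subjects.
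\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When immunity is temporary, a public measure has two effects. It lowers the number of infections now, and it lets susceptible subjects accumulate for a later wave. The strictest measure is then not always the safest one. An authority with a limited number of intensive care units (ICUs) faces three questions. Can the capacity be respected at all? What is the least amount of intervention that does so? How much is lost if there are only a few levels of measures, changed only when the observed prevalence calls for it?

Ding, Hashimoto and Takai \cite{ding} posed this design problem for the susceptible-infected-removed-susceptible (SIRS) model, following work on event-triggered control of SIS processes \cite{hashimoto}. They built a symbolic model \cite{tabuada} on a grid and solved safety and reachability games on it. Their condition for success is only sufficient, and in their simulation a continuous-valued optimal control had a lower cost. They also noted that realistic models may need more compartments. The size of a grid grows exponentially with that number.

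For permanent immunity, the first two questions have exact answers. Miclo, Spiro and Weibull \cite{miclo} proved that, for the SIR model with a linear cost, it is optimal to let the epidemic rise to the capacity and hold it there until herd immunity. Avram, Freddi and Goreac \cite{avram} treated measures of bounded strength and found the viable set; see also \cite{freddi}, and \cite{breda} for a delayed SIR model. Godara, Herminghaus and Heidemann \cite{godara} carried the holding rule over to exponentially distributed immunity and studied its consequences. Optimal lockdowns with SIRS dynamics have also been studied for a welfare objective \cite{goenka}, and threshold switching has been studied as a dynamical system \cite{chladna}. For a general distribution of immunity the state is infinite-dimensional, and a constant input can sustain oscillations \cite{hethcote}. We know of no exact feasibility criterion or globally optimal policy for the capacity problem in that setting.

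In this paper, we answer the three questions for an arbitrary distribution of immunity, provided that the cost is linear and the capacity is \emph{binding} (Assumption~\ref{as:binding}). In a time-invariant model this means, roughly, that the capacity does not exceed the endemic prevalence without intervention, so that the need for measures does not end. The results are as follows.
\begin{enumerate}
\item If some infection curve is safe, then one safe curve lies above all the others at all times. It minimizes the cumulative cost on every horizon. A monotone iteration converges to it and characterizes feasibility (Theorem~\ref{thm:main}). On a finite horizon, the number of iterations needed for a given tolerance is bounded independently of the number of compartments (Proposition~\ref{prop:sweeps}).
\item For small $\varepsilon$, a two-level event-triggered controller with relative threshold $\varepsilon$ is at least as cheap as the best continuous-valued input for $e^{-\varepsilon}$ times the capacity, whenever that input exists (Theorem~\ref{thm:et}).
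\item For time-invariant models, the reach-and-stay specification of \cite{ding} reduces to a search over one switching time, and event-triggered control succeeds from exactly the same initial states as continuous-valued control (Theorem~\ref{thm:ras}). Here past prevalence must be within the capacity, the capacity must imply the safety bound on $S$, and borderline parameters are excluded.
\end{enumerate}
The method also gives the optimal policy for the standard SIRS model under any constant capacity, binding or not, when the initial state lies on a rising wave that reaches the capacity (Theorem~\ref{thm:rising}). Permanent immunity is a special case.

The main idea is to regard the infection curve, rather than the input, as the unknown. Raising the curve in the past lowers the present susceptible fraction, which makes the epidemic easier to stop. The limit on the strength of the measures is thus a monotone constraint on curves, although the dynamics are not monotone in the input. The tools have precedents. We use a greatest fixed point in the manner of Tarski \cite{tarski}, and greatest feasible profiles also appear in vehicle speed planning \cite{consolini}. Lemma~\ref{lem:cost} is in the spirit of Miele's comparison of planar trajectories \cite{miele}. Lemma~\ref{lem:open} adapts a standard nonoscillation argument for delay equations \cite{agarwal}. Triggering on the deviation from a model trajectory is used in \cite{lunze}.

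Section~\ref{sec:problem} describes the model and the objectives. Section~\ref{sec:solution} contains the results. Section~\ref{sec:example} gives an example in which permanent lockdown violates the capacity although a safe policy exists. Section~\ref{sec:conclusion} concludes, and two proofs are given in the Appendix.\\

\noindent\textit{(Notation):} Inequalities between functions are pointwise. Relations involving derivatives or inputs hold almost everywhere (a.e.). We set $\inf\varnothing=\infty$.

\section{Problem Formulation}\label{sec:problem}

\subsection{System description}

We consider the SIRS model with a general immune period (cf.\ \cite{hethcote}):
\begin{align}
&\dot I(t)=\bigl(\beta(t)u(t)S(t)-\gamma\bigr)I(t),\qquad I(0)=I_0,\label{eq:I}\\
&R(t)=r(t)+\gamma\int_0^t k(t-s)I(s)\,ds,\qquad S=1-I-R.\label{eq:R}
\end{align}
Here $\gamma>0$ is the recovery rate. The seasonal factor $\beta$ is measurable, with $0<\beta\le\bar\beta$. The function $k:[0,\infty)\to[0,1]$ is nonincreasing, and $k(a)$ is the probability of still being removed at time $a$ after recovery. The function $r\ge0$ is nonincreasing and Lipschitz, and $r(t)$ is the fraction that has been removed throughout $[0,t]$. We assume $I_0>0$ and $I_0+r(0)<1$.

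The \emph{standard model}, used in \cite{ding}, has $\beta\equiv1$, $k(t)=e^{-\xi t}$ and $r(t)=R(0)e^{-\xi t}$ with $\xi\ge0$. More generally, a \emph{finite compartment model} has $\beta\equiv1$ and
\[
R=\mathbf 1^\top\rho,\qquad \dot\rho=A\rho+\gamma pI,\qquad \rho(0)\ge0,
\]
where $p$ is a probability vector and $A$ has nonnegative off-diagonal entries and nonpositive column sums. This covers any network of noninfectious stages, such as isolation, hospitalization and several grades of immunity.

The levels of public measures form a finite set $U$ with smallest element $u_->0$ (lockdown) and largest element $u_+>u_-$ (no intervention). We put $\Lambda=\bar\beta u_+$. An \emph{input} is a bounded measurable function $u\ge0$. It is \emph{admissible} if $u_-\le u\le u_+$. Thus our controllers will be compared with all continuous-valued inputs in this range.

The contraction principle gives a unique local solution $(S_u,I_u,R_u)$ for each input, and $I_u>0$. The assumptions on $k$ and $r$ imply that $R_u$ is locally Lipschitz and
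\begin{equation}\label{eq:Rdot}
\dot R_u\le\gamma I_u .
\end{equation}
Hence $\dot S_u\ge-\beta uS_uI_u$, so $S_u>0$, $I_u<1$, and the solution is global. For a locally bounded measurable function $J$, define
\[
(\K J)(t)=J(t)+\gamma\int_0^tk(t-s)J(s)\,ds,\qquad \Sop[J]=1-r-\K J .
\]
Then $S_u=\Sop[I_u]$. If $J\le\tilde J$ on $[0,t]$, then $\Sop[J](t)\ge\Sop[\tilde J](t)$. A positive locally Lipschitz curve $J$ with $J(0)=I_0$ and $\Sop[J]>0$ is the infection curve of
\begin{equation}\label{eq:inverse}
u=\frac{\gamma+\dot J/J}{\beta\,\Sop[J]},
\end{equation}
provided that this function is an input.

\subsection{Event-triggered control}

In \cite{ding}, a level in $U$ and a threshold $\delta_j$ are selected at each triggering instant $\sigma_j$, and the level is held until
\begin{equation}\label{eq:sod}
\sigma_{j+1}=\inf\{t>\sigma_j:|I(t)-I(\sigma_j)|\ge\delta_j\}.
\end{equation}
We mainly use a rule that compares the prevalence with a planned curve.

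\begin{mydef}\label{def:relay}
Let $v$ be an input, let $t_*\ge0$, and put $y=\log(I/I_v)$. The \emph{relay} with reference $v$, starting time $t_*$ and thresholds $\varepsilon_1,\varepsilon_2,\dots>0$ applies $v$ on $[0,t_*)$. Then, for $j=1,2,\dots$, it applies $u_+$ until $y=\varepsilon_j$, and $u_-$ until $y=0$.
\end{mydef}

The reference is computed beforehand from the model and the initial state. During execution the relay needs only $I$ and a clock. For finite compartment models, we show that our inputs can also be generated by \eqref{eq:sod}, with levels and thresholds computed beforehand.

\subsection{Control objective}

The time domain $\Hor$ is $[0,T]$ or $[0,\infty)$. The \emph{capacity} $c:\Hor\to(0,1)$ is a nonincreasing right-continuous step function with finitely many jumps and $c(0)\ge I_0$. For example, $c$ may equal an ICU limit $\bar I_S$ before a deadline and a containment target $\bar I_F$ after it.

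\begin{mydef}
An input $u$ is \emph{safe} if it is admissible and $I_u\le c$ on $\Hor$. The cost of an input up to time $t$ is
\[
C_t(u)=\int_0^t\beta(s)\bigl(u_+-u(s)\bigr)\,ds .
\]
We write $V_t(c)$ for the infimum of $C_t$ over all safe inputs.
\end{mydef}

If $u,v$ are admissible and $C_t(v)\le C_t(u)$ for every $t\in\Hor$, then
\begin{equation}\label{eq:weights}
\int_\Hor w\,(u_+-v)\,dt\le\int_\Hor w\,(u_+-u)\,dt
\end{equation}
for every weight $w\ge0$ such that $w/\beta$ is nonincreasing. Indeed, $w/\beta$ is a mixture of indicators of intervals starting at $0$. For $\beta\equiv1$, this covers every discount rate.

\begin{mypro}\label{pro:cap}
Determine whether a safe input exists. If so, minimize the cost, and find an event-triggered controller of comparable cost.
\end{mypro}

The second problem is the specification of \cite{ding}, which has no deadline.

\begin{mypro}\label{pro:ras}
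Given $\bar I_F<\bar I_S$ and $\underline S_S<\underline S_F$ in $(0,1)$, find an admissible input such that $I\le\bar I_S$ and $S\ge\underline S_S$ at all times, and $I\le\bar I_F$ and $S\ge\underline S_F$ from some time on.
\end{mypro}

\begin{myas}[Binding capacity]\label{as:binding}
$\beta(t)u_+\Sop[c](t)\ge\gamma$ for all $t\in\Hor$.
\end{myas}

In words, even if the prevalence had been at capacity since time $0$, the effective reproduction number without intervention would be at least one. For the standard model with constant $c$ on $[0,\infty)$, the assumption reads
\[
c\le I_e:=\frac{\xi\,(1-\gamma/u_+)}{\gamma+\xi}\quad\text{and}\quad c+R(0)\le1-\frac{\gamma}{u_+},
\]
where $I_e$ is the endemic prevalence without intervention. In general, Assumption~\ref{as:binding} passes to smaller capacities, and it implies $\gamma\le\Lambda$ and
\begin{equation}\label{eq:Slow}
\beta u_+\Sop[J]\ge\gamma,\qquad \gamma/\Lambda\le\Sop[J]\le1\qquad\text{whenever }0\le J\le c .
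\end{equation}

\section{Solution Approach}\label{sec:solution}

\subsection{Comparison of infection curves}

We first show that a higher infection curve is always cheaper. This is not immediate from \eqref{eq:inverse}, because the inputs themselves need not be ordered.

\begin{mylem}\label{lem:cost}
If $u$ and $v$ are inputs with $I_u\le I_v$ on $[0,t]$, then
\[
C_t(u)\ge C_t(v)+\log\frac{I_v(t)}{I_u(t)} .
\]
\end{mylem}

\begin{proof}
On $[0,t]$ we have $R_u\le R_v$, so $D:=1-R_u-I_v\ge S_v>0$. The function
\[
\Psi=\int_{I_u}^{I_v}\frac{dx}{x\,(1-R_u-x)}
\]
is therefore Lipschitz in time, and
\[
\dot\Psi=\frac{\beta vS_v-\gamma}{D}-\frac{\beta uS_u-\gamma}{S_u}
+\int_{I_u}^{I_v}\frac{\dot R_u\,dx}{x\,(1-R_u-x)^2}.
\]
By \eqref{eq:Rdot}, $\dot R_u\le\gamma x$ throughout the range of integration. The last integral is thus at most $\gamma/D-\gamma/S_u$, and
\[
\dot\Psi\le\beta vS_v/D-\beta u\le\beta(v-u).
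\]
Integrate, and use $\Psi(0)=0$ and $\Psi\ge\log(I_v/I_u)$.
\end{proof}

Let $P=I_{u_+}$ be the curve without intervention. A controlled curve can overtake $P$, because measures preserve susceptible subjects. The next lemma gives a condition that excludes this. Put $\Lop y=\beta u_+\K(Py)$.

\begin{mylem}\label{lem:open}
Suppose that a Lipschitz function $z>0$ on $[0,\theta]$ satisfies $\dot z\le-\Lop z$. Then every input $u\le u_+$ satisfies $I_u\le P$ on $[0,\theta]$, and $\{t\in[0,\theta]:I_u(t)=P(t)\}$ is an interval containing $0$.
\end{mylem}

\begin{proof}
Let $y=\log(P/I_u)$. Since $P-I_u=P(1-e^{-y})\le Py$,
\[
\dot y=\beta(u_+-u)S_u-\beta u_+\K(P-I_u)\ge-\Lop y .
\]
Put $q=y/z$ and $f=-\dot z-\Lop z$. The function $f$ is bounded and nonnegative, and
\begin{align*}
z\dot q&=\dot y-q\dot z\ \ge\ fq+q\Lop z-\Lop(qz)\\
&=f(t)q(t)+\beta(t)u_+\gamma\int_0^tk(t-s)P(s)z(s)\bigl(q(t)-q(s)\bigr)\,ds .
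\end{align*}
Let $N(t)=\int_0^t\max\{-\dot q,0\}\,ds$. Since $q(0)=0$, both $q(t)$ and $q(t)-q(s)$ are at least $-N(t)$. Hence $\dot N\le LN$ for some constant $L$, and Gronwall's inequality gives $N\equiv0$. So $q$ is nondecreasing, which proves both claims.
\end{proof}

\subsection{Monotone iteration and the greatest safe curve}

Let $\tau=\inf\{t\in\Hor:P(t)\ge c(t)\}$, and define the \emph{obstacle}
\[
b(t)=P(t)\quad(t<\tau),\qquad b(t)=c(t)\quad(t\ge\tau).
\]
Then $b\le c$ and $b(0)=I_0$. The function $b$ has finitely many jumps, all downward. For measurable $J$ with $0\le J\le b$, set
\begin{equation}\label{eq:T}
\begin{split}
G_J(t)&=\int_0^t\bigl(\beta u_-\Sop[J]-\gamma\bigr)\,ds,\\
(\T J)(t)&=\inf_{s\in\Hor,\ s\ge t}\ b(s)\,e^{G_J(t)-G_J(s)} .
\end{split}
\end{equation}
Thus $(\T J)(t)$ is the largest prevalence from which a lockdown stays under $b$, if the susceptible fraction is taken to be $\Sop[J]$. The iteration is
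\begin{equation}\label{eq:iter}
J_0=b,\qquad J_{n+1}=\T J_n .
\end{equation}
Each step consists of a convolution, an integration and a running minimum of scalar functions. The following lemma does not use Assumption~\ref{as:binding}.

\begin{mylem}\label{lem:T}
(a) The map $\T$ is monotone. The sequence $J_n$ decreases pointwise to a function $J^*$ with $\T J^*=J^*$. If $0\le J\le b$ and $J\le\T J$, then $J\le J^*$.

(b) If $H=\T J$ satisfies $H(0)=I_0$, then $H$ is positive and locally Lipschitz, and $\dot H/H\ge\beta u_-\Sop[J]-\gamma$. Equality holds a.e.\ on $\{H<b\}$, and $\dot H=\dot b$ a.e.\ on $\{H=b\}$.
\end{mylem}

\begin{proof}
(a) Raising $J$ lowers $G_J(s)-G_J(t)$ for $s\ge t$, so $\T$ is monotone. Taking $s=t$ shows $\T J\le b$, so $J_n$ decreases. By dominated convergence, $G_{J_n}(t)-G_{J_n}(s)$ decreases to $G_{J^*}(t)-G_{J^*}(s)$. Exchanging the infima over $n$ and $s$ gives $J^*=\T J^*$. If $J\le\T J$, then $J\le J_n$ for all $n$ by induction.

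(b) Write $\log H=G_J+M$, where $M(t)=\inf_{s\ge t}\varphi(s)$ and $\varphi=\log b-G_J$. The function $M$ is nondecreasing, and it is finite because $M(0)=\log I_0$. Since $b$ only jumps downward, on each bounded interval there is $L\ge0$ with $\varphi(s)\ge\varphi(t')-L(t'-s)$ for $s\le t'$. For $t\le t'$ this gives
\[
M(t)=\min\Bigl\{\inf_{[t,t']}\varphi,\ M(t')\Bigr\}\ge M(t')-L(t'-t).
\]
So $M$ is locally Lipschitz and $\dot M\ge0$. If $M(t)<\varphi(t)$ and $\varphi$ is continuous at $t$, then $M$ is constant near $t$. Finally, two piecewise Lipschitz functions have the same derivative a.e.\ on the set where they agree.
\end{proof}

\begin{mythm}\label{thm:main}
Let Assumption~\ref{as:binding} hold. A safe input exists if and only if $J_n(0)=I_0$ for all $n$. In that case:
\begin{enumerate}
\item[(i)] $J^*$ is the infection curve of a safe input $u^*$.
\item[(ii)] Every safe input $u$ satisfies, for all $t\in\Hor$,
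\[
I_u(t)\le J^*(t),\qquad C_t(u)\ge C_t(u^*)+\log\frac{J^*(t)}{I_u(t)} .
\]
Hence $u^*$ is the unique safe input with $C_t(u^*)=V_t(c)$ for all $t$.
\item[(iii)] There is $t_1\in[0,\tau]$ such that $u^*=u_+$ before $t_1$. At almost every later time, either $u^*=u_-$, or $J^*=c$ and $u^*=\gamma/(\beta S_{u^*})$.
\end{enumerate}
\end{mythm}

\begin{proof}
\emph{Step 1: Lemma~\ref{lem:open} applies for every $\theta\in\Hor$ with $\theta<\tau$.} On $[0,\theta]$ we have $P<c$, so $P$ is nondecreasing by \eqref{eq:Slow}. With the constant $\ell=c(\theta)$, it follows that $P<\ell\le c$ on $[0,\theta]$. Let $z=\log(\ell/P)>0$. Since $\ell-P=P(e^z-1)\ge Pz$, \eqref{eq:Slow} gives
\[
\dot z=\gamma-\beta u_+\Sop[\ell]-\beta u_+\K(\ell-P)\le-\Lop z .
\]

\emph{Step 2: every safe curve lies below $J^*$.} Let $u$ be safe. By Step~1, $I_u\le b$. Since $u\ge u_-$, for $s\ge t$ we have
\[
I_u(t)\,e^{G_{I_u}(s)-G_{I_u}(t)}\le I_u(s)\le b(s).
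\]
So $I_u\le\T I_u$, and $I_u\le J^*$ by Lemma~\ref{lem:T}(a). In particular, $J_n(0)=I_0$ for all $n$.

\emph{Step 3: $J^*$ is a safe curve.} Conversely, suppose that $J_n(0)=I_0$ for all $n$. Apply Lemma~\ref{lem:T}(b) with $H=J=J^*$, and define $u^*$ from $J^*$ by \eqref{eq:inverse}. Then $u^*\ge u_-$. For the upper bound there are three cases.
\begin{itemize}
\item On $\{J^*<b\}$, we have $u^*=u_-$.
\item On $\{J^*=b,\ t<\tau\}$, we have $u^*\Sop[J^*]=u_+\Sop[P]$. Since $J^*\le P$ before $\tau$, we have $\Sop[J^*]\ge\Sop[P]>0$, and so $u^*\le u_+$.
\item On $\{J^*=b,\ t\ge\tau\}$, we have $u^*=\gamma/(\beta\Sop[J^*])\le u_+$ by \eqref{eq:Slow}.
\end{itemize}
Thus $u^*$ is safe, which proves the criterion and (i). Step~2 and Lemma~\ref{lem:cost} give (ii). By Lemma~\ref{lem:open}, the set in the second case is an interval starting at $0$, unless $\tau=0$. Let $t_1$ be its right endpoint, with $t_1=0$ if $\tau=0$. Then $u^*=u_+$ before $t_1$, and (iii) follows.
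\end{proof}

On a finite horizon, the iteration can be stopped with a certificate.

\begin{myprop}\label{prop:sweeps}
Let Assumption~\ref{as:binding} hold with $\Hor=[0,T]$. Let $\delta\in(0,1)$ and $\eta=\delta\gamma/\Lambda$. Stop \eqref{eq:iter} at the first $n\ge1$ such that
\[
J_{n+1}(0)<I_0\qquad\text{or}\qquad\int_0^T(J_n-J_{n+1})\,dt\le\frac{\eta^2}{8\Lambda}.
\]
Then $n\le1+8\Lambda^3T/(\gamma\delta)^2$. If $J_{n+1}(0)<I_0$, no safe input exists. Otherwise $J_{n+1}=I_v\le c$ for an input $v$ with $(1-\delta)u_-\le v\le u_+$, and $C_t(v)\le C_t(u)$ for all safe $u$ and all $t\in\Hor$.
\end{myprop}

\begin{proof}
The integrals are nonnegative and their sum is at most $T$, which bounds $n$. The first alternative follows from Theorem~\ref{thm:main}.

In the second, Lemma~\ref{lem:T}(b) shows that $\dot J_n$ and $\dot J_{n+1}$ lie in $[-\gamma,\Lambda-\gamma]$. So $d=J_n-J_{n+1}\ge0$ is $\Lambda$-Lipschitz with $d(0)=0$, and $\|d\|_\infty^2\le2\Lambda\|d\|_1\le\eta^2/4$. By \eqref{eq:Slow},
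\[
0\le\Sop[J_{n+1}]-\Sop[J_n]=\K d\le\|d\|_\infty+\gamma\|d\|_1\le\eta\le\delta\,\Sop[J_{n+1}] .
\]
Define $v$ from $J_{n+1}$ by \eqref{eq:inverse}. Lemma~\ref{lem:T}(b) gives $v\ge(1-\delta)u_-$ everywhere and $v\le u_-$ on $\{J_{n+1}<b\}$. On $\{J_{n+1}=b\}$ we have $v\le u_+$ as in Step~3. Since $J_{n+1}\ge J^*$, Lemma~\ref{lem:cost} gives the cost bound.
\end{proof}

\begin{remark}\label{rem:sharp}
Assumption~\ref{as:binding} cannot be dropped. Take the standard model on $[0,\infty)$, started at the endemic equilibrium of $u_+$. Suppose that this stable equilibrium is a focus, as it is for the parameters of \cite{ding}. The assumption holds for $c=I_e$, but for any $c>I_e$ there is no greatest safe curve. Indeed, $u_+$ is safe at zero cost, so by Lemma~\ref{lem:cost} a greatest curve would be the constant $I_e$. However, a short lockdown followed by $u_+$ is safe and overshoots $I_e$.
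\end{remark}

\subsection{Control policy synthesis}

The input $u^*$ takes a continuum of values while it holds the prevalence at capacity. We now replace it by a relay. The relay keeps the prevalence slightly \emph{above} the reference. It therefore has at least the planned immunity, and by Lemma~\ref{lem:cost} at most the planned cost. Put
\[
\bar\varepsilon=\frac{\gamma\,(u_+-u_-)}{\Lambda u_-}.
\]

\begin{mylem}\label{lem:track}
Let Assumption~\ref{as:binding} hold and let $0<\varepsilon\le\bar\varepsilon$. Let $v$ be a safe input such that, from time $t_*$ on, $e^\varepsilon I_v\le c$, and at almost every such time $v=u_-$ or $\dot I_v\le0$. Let $u$ be the input of the relay with thresholds $\varepsilon_j\in[\varepsilon/2,\varepsilon]$.

(a) We have $I_v\le I_u\le e^\varepsilon I_v$, and $u$ is safe. Each of the two phases with index $j$ lasts at least $\varepsilon_j/\Lambda$ before the next switch.

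(b) Consider a finite compartment model. Suppose that $[0,t_*)$ splits into finitely many intervals, on each of which $v$ is a constant in $U$ and $I_v$ is not constant. Then the $\varepsilon_j$ can be chosen so that $u$ is generated by \eqref{eq:sod}, with finitely many events in each bounded interval.
\end{mylem}

\begin{proof}
(a) We have $\dot y=\beta(uS_u-vS_v)$, so $|\dot y|\le\Lambda$. This bounds the phase lengths. We prove $0\le y\le\varepsilon$ by induction over the phases.

During a phase with $u=u_-$, the switching rule and the induction hypothesis give $y\ge0$ up to the current time. Hence $S_u\le S_v$ and $\dot y\le0$.

During a phase with $u=u_+$, they give $y\le\varepsilon$ up to the current time. Hence $I_u\le c$ so far, \eqref{eq:Slow} applies to $S_u$, and
\[
S_v-S_u=\K(I_u-I_v)\le\varepsilon\,\K I_u\le\varepsilon .
\]
If $\dot I_v\le0$, then $\beta vS_v\le\gamma\le\beta u_+S_u$. If $v=u_-$, then $vS_v\le u_-S_u+u_-\bar\varepsilon\le u_+S_u$. In both cases $\dot y\ge0$. This completes the induction.

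(b) While the input is constant, the state solves a polynomial differential equation and is analytic in time. We first arrange that $I_u$ is not constant on any phase. A phase with $u_+$ starts with $I_u<c$, so $S_u>\Sop[c]$ and $\dot I_u>0$ at its start. If this phase would never reach $y=\varepsilon$, take $\varepsilon_j=\varepsilon$. Otherwise the choices of $\varepsilon_j$ give infinitely many switching times in a bounded interval. If $S_u\not\equiv\gamma/u_-$ on the phase, choose one at which $S_u\ne\gamma/u_-$. If $S_u\equiv\gamma/u_-$, then $\dot S_u$ jumps to $(u_+-u_-)S_uI_u>0$ at the switch. In both cases $I_u$ is not constant on the next phase.

Each bounded phase now splits into finitely many intervals $[\sigma_i,\sigma_{i+1}]$ on which $I_u$ is strictly monotone. With $\delta_i=|I_u(\sigma_{i+1})-I_u(\sigma_i)|$, rule \eqref{eq:sod} triggers exactly at $\sigma_{i+1}$. On an unbounded last phase, use any fixed positive threshold and keep the level.
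\end{proof}

\begin{mythm}\label{thm:et}
Let Assumption~\ref{as:binding} hold, let $0<\varepsilon\le\bar\varepsilon$, and suppose that a safe input exists for the capacity $e^{-\varepsilon}c$. Let $v$ be the optimal input of Theorem~\ref{thm:main} for that capacity. Then the relay with reference $v$, starting time $0$ and thresholds $\varepsilon_j=\varepsilon$ produces an input $u$ with values in $\{u_-,u_+\}$ that is safe for $c$. Its switches are at least $\varepsilon/\Lambda$ apart, and
\begin{equation}\label{eq:sandwich}
V_t(c)\le C_t(u)\le V_t(e^{-\varepsilon}c)\qquad\text{for all }t\in\Hor .
\end{equation}
In a finite compartment model, the same conclusions hold for an input generated by \eqref{eq:sod}, with switches at least $\varepsilon/(2\Lambda)$ apart.
\end{mythm}

\begin{proof}
Let $t_1$ be the time in Theorem~\ref{thm:main}(iii) for $v$. Before $t_1$, both inputs equal $u_+$ and $y=0$. If this covers $\Hor$, there is nothing more to prove. Otherwise the relay coincides with the one started at $t_*=t_1$, and Theorem~\ref{thm:main}(iii) gives the hypothesis of Lemma~\ref{lem:track}. Before $t_1$ we have $I_v<c$ and hence $\dot I_v>0$, so part (b) applies in the finite compartment case. Since $I_u\ge I_v$, Lemma~\ref{lem:cost} gives $C_t(u)\le C_t(v)=V_t(e^{-\varepsilon}c)$. The other inequality holds because $u$ is safe.
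\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:et} answer Problem~\ref{pro:cap} for a binding capacity. By \eqref{eq:sandwich}, discrete levels and event-triggering together cost no more than giving up a fraction $\varepsilon$ of the capacity.

\begin{remark}
The cost in \cite{ding} is $\int\lambda^t/u(t)\,dt$, which is not linear in $u$. The chord $\chi(x)=(u_++u_--x)/(u_+u_-)$ equals $1/x$ at $x=u_\pm$, and $\chi(x)\le\omega/x$ for $x>0$, where $\omega=(u_++u_-)^2/(4u_+u_-)$. Suppose that $\lambda^t/\beta(t)$ is nonincreasing. By \eqref{eq:weights}, the input of Theorem~\ref{thm:et} satisfies
\[
\int_\Hor\frac{\lambda^t}{u}\,dt\le\int_\Hor\lambda^t\chi(\tilde u)\,dt\le\omega\int_\Hor\frac{\lambda^t}{\tilde u}\,dt
\]
for every $\tilde u$ that is safe for $e^{-\varepsilon}c$. For the extreme levels $0.17$ and $0.26$ of \cite{ding}, $\omega<1.046$.
\end{remark}

For Problem~\ref{pro:ras}, neither the iteration nor a margin in the capacity is needed. Let $\mu=1+\gamma\int_0^\infty k(s)\,ds$.

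\begin{mythm}\label{thm:ras}
Let $\beta\equiv1$ and $\mu<\infty$. Suppose that $r(t)=\gamma\int_{-\infty}^0k(t-s)h(s)\,ds$ for a measurable past prevalence $h$ with $0\le h\le\bar I_S$, and that
\[
u_+(1-\mu\bar I_S)>\gamma,\qquad \underline S_S\le1-\mu\bar I_S .
\]
Put $s_F=\max\{\underline S_F,\,1-\mu\bar I_F\}$. If $u_-s_F>\gamma$, Problem~\ref{pro:ras} has no solution. If $u_-s_F<\gamma$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some admissible input solves Problem~\ref{pro:ras}.
\item[(b)] There are $0\le t_1\le t_2<\infty$ such that applying $u_+$ on $[0,t_1)$ and $u_-$ on $[t_1,t_2)$ gives $I\le\bar I_S$ on $[0,t_2]$, $I(t_2)=\bar I_S$ and $u_-S(t_2)\le\gamma$.
\item[(c)] Problem~\ref{pro:ras} is solved by a relay that uses only $u_-$ and $u_+$, has at most two scheduled switches, and has a positive minimum time between switches.
\end{enumerate}
In a finite compartment model, the input in (c) can be chosen so that it is generated by \eqref{eq:sod}.
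\end{mythm}

The proof is in \ref{app:ras}. For the standard model with $\xi>0$, the hypothesis on $r$ reads $\xi R(0)\le\gamma\bar I_S$.

\subsection{On capacities that are not binding}

By Remark~\ref{rem:sharp}, a greatest safe curve need not exist for a large capacity. During a rising wave, however, the comparison remains valid until herd immunity is reached.

\begin{mythm}\label{thm:rising}
Let $\beta\equiv1$, let $c\in(I_0,1)$ be constant, and let $\Hor=[0,\infty)$. Suppose that $-\dot r\le\gamma I_0k$, that $\tau<\infty$, and that $\dot P>0$ on $[0,\tau)$. If a safe input exists, then there are $t_1\le t_2\le t_3\le\infty$ such that
\[
u^\circ=u_+\text{ on }[0,t_1),\quad u_-\text{ on }[t_1,t_2),\quad\gamma/S\text{ on }[t_2,t_3),\quad u_+\text{ afterwards}
\]
is admissible, keeps $I\le c$ up to time $t_3$, and satisfies $C_t(u^\circ)\le V_t(c)$ for all $t$. In the standard model, $u^\circ$ is safe and hence optimal on every horizon.
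\end{mythm}

The proof is in \ref{app:rising}. For the standard model, the hypothesis on $r$ reads $\xi R(0)\le\gamma I_0$. For $\xi=0$, we recover the optimal SIR policy of \cite{miclo,avram}. The numerical example of \cite{ding} has $\bar I_S=0.10$ and $I_e\approx0.05$, so its ICU limit is not binding on $[0,\infty)$. Theorem~\ref{thm:rising} concerns only the ICU constraint of that example, and not its other requirements.

\section{Example}\label{sec:example}

All figures in this section are analytic bounds.

\subsection{Parameter setting}

Time is measured in days. Let $\gamma=0.15$, $u_+=0.6$, $u_-=0.3$, $c=\bar I_S=0.01$ and $\beta\equiv1$. Immunity lasts exactly $400$ days, so $k$ is the indicator of $[0,400]$ and $\mu=61$. Let $I_0=10^{-4}$ and $r(t)=0.6\max\{1-t/400,0\}$, which corresponds to $h\equiv c$. Then $\Sop[c]\equiv0.39$, and Assumption~\ref{as:binding} holds.

\subsection{Results and discussion}

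\emph{Permanent lockdown is unsafe.} Let $u\equiv u_-$. On $[0,200]$ we have $S\le1-r=0.4+0.0015t$, so
\[
I(t)\le10^{-4}\exp(-0.03t+0.000225t^2).
\]
The exponent is at most $\max\{0,\,0.045(t-400/3)\}$ on this interval. Hence $I(200)\le0.0021$, $\gamma\int_0^{200}I\,dt\le0.0084$ and $S(200)>0.689$. By \eqref{eq:Rdot}, $I+S-0.5\log S$ is nondecreasing while $S\ge0.5$. Since $I$ is bounded, $S$ must later reach $0.5$ or come arbitrarily close to it. Therefore
\[
\sup I\ge0.189-0.5\log1.378>0.028,
\]
which is almost three times the capacity.

\emph{Starting without any measure is safe and optimal.} Below the capacity, $\dot P/P\ge0.084$. So $\tau<55$ and $S(\tau)\le0.4825<\gamma/u_-$. By \eqref{eq:hold} below, the prevalence can then be held at $c$ forever, and $J^*=b$. Condition (b) of Theorem~\ref{thm:ras} holds with $t_1=t_2=\tau$. A relay therefore solves Problem~\ref{pro:ras} with, for instance, $\underline S_S=0.35$, $\underline S_F=0.45$ and $\bar I_F=0.009$, for which $s_F=0.451$.

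\emph{With seasonality, holding at capacity is not enough.} Now let $\beta=1.5$ on the intervals $[500+365j,\,510+365j)$, $j\ge0$, and $\beta=1$ otherwise. During each surge, every safe curve grows at a rate of at least $0.45\cdot0.39-0.15=0.0255$. It must therefore enter the surge below the capacity.

A safe curve still exists. Take $J=be^{-z}$, where $z$ rises with slope $0.025$ during the $16$ days before each surge, falls with slope $0.04$ during the surge, and vanishes otherwise. Each of these peaks has height $0.4$ and area $5.2$, and a window of $400$ days meets at most two of them. For $t\ge484$ this gives
\[
0.39\le\Sop[J]\le0.39+0.01\,(0.4+0.15\cdot10.4)<0.41 .
\]
The growth rate under $u_-$ is then at most $-0.027$ outside the surges and at most $0.0345$ during them. Under $u_+$ it is at least $0.084$. So \eqref{eq:inverse} is admissible and $J$ is safe. By Theorem~\ref{thm:main}, $J\le J^*\le c$. The optimal input thus has infinitely many lockdowns. It locks down ahead of each surge, at most $16$ days in advance, and the prevalence is back at capacity when the surge ends.

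\section{Conclusion}\label{sec:conclusion}

For an SIRS model with an arbitrary immune period and a binding capacity, the safe infection curves, if there are any, have a greatest element. A scalar monotone iteration characterizes feasibility and converges to this curve, which minimizes the linear intervention cost on every horizon. A two-level event-triggered controller is at least as cheap as continuous-valued control with a slightly smaller capacity. Our results do not cover latent periods, exact optimality for strictly convex costs, or safety bounds on $S$ that the capacity does not imply. The case of a nonbinding capacity with a general immune period is settled only in part.

\appendix

\section{Proof of Theorem~\ref{thm:ras}}\label{app:ras}

Put $c=\bar I_S$ and $\Hor=[0,\infty)$. Both (a) and (b) imply $I_0\le c$. Extend every curve by $h$ to negative times. Then
\[
\Sop[J](t)=1-\mu c+\bigl(c-J(t)\bigr)+\gamma\int_{-\infty}^tk(t-s)\bigl(c-J(s)\bigr)\,ds .
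\]
So $J\le c$ implies $\Sop[J]\ge1-\mu c\ge\underline S_S$, and Assumption~\ref{as:binding} holds. If, in addition, $J\ge0$ and $J=c$ on $[\theta,\infty)$, then the monotonicity and integrability of $k$ show that
\begin{equation}\label{eq:hold}
\Sop[J]\text{ is nonincreasing on }[\theta,\infty)\text{ and tends to }1-\mu c .
\end{equation}
For any bounded $J\ge0$ we also have $\liminf\Sop[J]\ge1-\mu\limsup J$, and $\Sop[J]\to1-\mu\ell$ if $J\to\ell$.

A solution of Problem~\ref{pro:ras} therefore has $\liminf S\ge s_F$. If $u_-s_F>\gamma$, then $I$ grows exponentially, which is impossible. From now on let $u_-s_F<\gamma$. Then $u_-(1-\mu c)<\gamma$ as well. The implication (c)$\Rightarrow$(a) is trivial.

\medskip\noindent\emph{(a)$\Rightarrow$(b).} Theorem~\ref{thm:main} applies. We have $\tau<\infty$, because $\dot P/P\ge u_+(1-\mu c)-\gamma>0$ before $\tau$.

There is $\theta\ge\tau$ with $u_-\Sop[J^*](\theta)\le\gamma$. Otherwise $G=G_{J^*}$ is increasing on $[\tau,\infty)$, and \eqref{eq:T} gives $J^*(t)=c\,e^{G(t)-G(\infty)}$ there. Since $J^*>0$, the limit $G(\infty)$ is finite. Hence $J^*\to c$ and $u_-\Sop[J^*]\to u_-(1-\mu c)<\gamma$, a contradiction.

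Let $J=J^*$ on $[0,\theta)$ and $J=c$ on $[\theta,\infty)$, so that $J^*\le J\le b$. By \eqref{eq:hold}, $u_-\Sop[J]\le\gamma$ on $[\theta,\infty)$, and so $\T J=c$ there. On $[0,\theta)$ we have $\T J\ge\T J^*=J$. Lemma~\ref{lem:T}(a) gives $J\le J^*$, so $J^*$ reaches $c$.

Let $t_2$ be the first time at which it does. By Theorem~\ref{thm:main}(iii), $u^*$ has the form required in (b) on $[0,t_2)$. Finally, $u_-S(t_2)\le\gamma$, since otherwise $J^*$ would exceed $c$ just after $t_2$.

\medskip\noindent\emph{(b)$\Rightarrow$(c).} We construct a reference that leaves the capacity and descends slowly into the target.

Let $I^\circ$ be the curve in (b), continued by the constant $c$. Put $a=\gamma-u_-\Sop[I^\circ]$ on $[t_2,\infty)$. By \eqref{eq:hold}, $a$ is continuous, nonnegative and nondecreasing, with a positive limit. Let
\[
t_3=\inf\{t\ge t_2:a(t)>0\},\qquad t_4=t_3+\frac1{4\mu u_-}.
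\]
Let $v=u_+$ on $[0,t_1)$ and $v=u_-$ on $[t_1,t_4)$. Since $a=0$ on $[t_2,t_3)$, we have $I_v=I^\circ$ on $[0,t_3]$.

On $[t_3,t_4]$, put $z=\log(c/I_v)$ and $Z(t)=\max_{[t_3,t]}|z|$. Then $\dot z=a-u_-\K(I^\circ-I_v)$. Since $|c-I_v|\le|z|$, this gives $|\dot z-a|\le\mu u_-Z$. Both $a$ and $Z$ are nondecreasing, so integration yields $Z\le(a+\mu u_-Z)/(4\mu u_-)$, that is, $\mu u_-Z\le a/3$. Hence $\dot z\ge2a/3>0$ on $(t_3,t_4)$, and $\ell_1:=I_v(t_4)<c$.

Let $J$ equal $I_v$ up to $t_4$ and $\ell_1$ afterwards. For $t\ge t_4$,
\begin{equation}\label{eq:ell1}
u_-\Sop[J](t)\le\gamma-a(t)+\mu u_-Z(t_4)\le\gamma-\tfrac23a(t_4).
\end{equation}
In the limit, $u_-(1-\mu\ell_1)<\gamma$. Choose $\ell_2>0$ slightly smaller than $\min\{\ell_1,(1-s_F)/\mu\}$, so that
\[
1-\mu\ell_2>s_F,\qquad \kappa:=\tfrac12\bigl(\gamma-u_-(1-\mu\ell_2)\bigr)>0 .
\]
Every nonnegative curve $\tilde J$ with $\tilde J\ge\ell_2$ on $[t_4,\infty)$ satisfies
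\[
\Sop[\tilde J](t)\le1-\ell_2-\gamma\ell_2\int_0^{t-t_4}k(s)\,ds\qquad(t\ge t_4).
\]
So there is $t_5\ge t_4$ such that all such curves satisfy $u_-\Sop[\tilde J]\le\gamma-\kappa$ on $[t_5,\infty)$. Continue the reference by
\[
I_v(t)=\ell_1\ \ (t_4\le t\le t_5),\qquad I_v(t)=\max\{\ell_1e^{-\kappa(t-t_5)},\ell_2\}\ \ (t\ge t_5),
\]
with $v$ given by \eqref{eq:inverse}. Then $v\ge u_-$ by \eqref{eq:ell1} and the choice of $t_5$. Also $v\le u_+$ by \eqref{eq:Slow}, because $\dot I_v\le0$ after $t_4$.

Choose $\varepsilon\in(0,\bar\varepsilon]$ with $e^\varepsilon\ell_1\le c$ and $1-\mu e^\varepsilon\ell_2>s_F$, and apply Lemma~\ref{lem:track} with $t_*=t_4$. The relay keeps $I\le c$, and hence $S\ge\underline S_S$. Eventually $I\le e^\varepsilon\ell_2<\bar I_F$, and $\liminf S\ge1-\mu e^\varepsilon\ell_2>\underline S_F$. The only scheduled switches are at $t_1$ and $t_4$, and the later phases last at least $\varepsilon/(2\Lambda)$. Finally, $I_v$ is strictly increasing before $t_1$ and strictly decreasing on $(t_3,t_4)$, so Lemma~\ref{lem:track}(b) applies in the finite compartment case. \qed

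\section{Proof of Theorem~\ref{thm:rising}}\label{app:rising}

Let $z=\dot P/P=u_+\Sop[P]-\gamma$, which is positive on $[0,\tau)$. Differentiating the convolution gives
\[
\dot z=-u_+(\dot r+\gamma I_0k)-u_+\K\dot P\le-\Lop z .
\]
So Lemma~\ref{lem:open} applies for every $\theta<\tau$. As in Step~2 of the proof of Theorem~\ref{thm:main}, every safe curve lies below $J^*$, and $J^*(0)=I_0$.

Let $t_2=\inf\{t:J^*(t)=c\}\ge\tau$. On $[0,\tau)$ we have $\Sop[J^*]\ge\Sop[P]>0$, so the first two cases of Step~3 apply without Assumption~\ref{as:binding}. On $(\tau,t_2)$ we have $J^*<b$, so $J^*$ solves \eqref{eq:I} with $u_-$ by Lemma~\ref{lem:T}(b). Thus, before $t_2$, $J^*$ is produced by $u_+$ up to some $t_1\le\tau$ and by $u_-$ afterwards. If $t_2=\infty$, this input is safe, and Lemma~\ref{lem:cost} finishes the proof.

Let $t_2<\infty$. Since $J^*\le c$, Lemma~\ref{lem:T}(b) gives $u_-S(t_2)\le\gamma$. Since $c$ is reached from below, $u_+S(t_2)\ge\gamma$. If the curve is continued by the constant $c$, then
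\[
R(t)=\Bigl(r(t)+\gamma c\int_0^tk(s)\,ds\Bigr)-\gamma\int_0^{t_2}k(t-s)\bigl(c-J^*(s)\bigr)\,ds
\]
is nondecreasing for $t\ge t_2$. So $\gamma/S$ is admissible up to $t_3=\inf\{t\ge t_2:u_+S(t)\le\gamma\}$. This defines $u^\circ$. Every safe $u$ has $I_u\le I_{u^\circ}$ up to $t_3$, so $C_t(u^\circ)\le C_t(u)$ for $t\le t_3$ by Lemma~\ref{lem:cost}. The inequality persists afterwards, because $u^\circ$ incurs no further cost.

It remains to prove safety after a finite $t_3$ in the standard model, a fact also observed in \cite{godara}. Since $\xi R(0)\le\gamma c$ and $I\le c$ up to $t_3$, we have $\xi R(t_3)\le\gamma c$. With $S(t_3)=S_e:=\gamma/u_+$ and $I(t_3)=c$, this says $c\ge I_e$. Under $u_+$, the classical Lyapunov function
\[
W=\frac{u_+}{2}(S-S_e)^2+(\gamma+\xi)(I-I_e\log I)
\]
satisfies $\dot W=-u_+(u_+I+\xi)(S-S_e)^2\le0$. Hence $I-I_e\log I\le c-I_e\log c$ after $t_3$. The function $x-I_e\log x$ is strictly increasing for $x\ge c$, so $I\le c$. \qed

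\end{document}
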